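# Clustering Uncertain Data with Ordinary $k$-Medians

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the location of each data item is known only as a probability distribution, a basic task is to choose $k$ centers minimizing the expected maximum distance from an item to its center. For independent items, Guha and Munagala gave constant factor approximations with exactly $k$ centers, for both the unassigned and the assigned version. Their proof passes to non-metric lengths and reworks the analysis of a primal-dual algorithm for those lengths.

We give a short proof that stays in the original metric. It rests on one observation: merging nearby points into pivots, drawn in proportion to their weight, leaves the expected weight of every point unchanged. As a result, any $\alpha$-approximation for ordinary $k$-medians yields ratios $4\alpha+4$ and $4\alpha+8$ for the two versions. The final algorithms are deterministic, and items are allowed to be absent.

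**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Records obtained from sensors or by automatic extraction are often stored as distributions over possible values, and some may correspond to no real object. Cormode and McGregor [8] began the study of approximation algorithms for clustering such data. They reduced the probabilistic $k$-median problem to its deterministic counterpart, but for $k$-center their algorithms needed extra centers. Guha and Munagala [11] showed that a constant factor is achievable with exactly $k$.

The proof in [11] replaces the expected maximum by a sum of truncated lengths $\max(d(u,v)-T,0)$. These violate the triangle inequality, so no theorem about metric $k$-medians applies to them directly. One must instead retrace the Jain–Vazirani analysis [14], through its dual ascent, its Lagrangian search and its rounding of two solutions, and track how $T$ degrades. That step is sketched in [11], and the construction is carried out once for each version.

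This leaves two questions: (a) can the problem be reduced to ordinary metric $k$-medians, without looking inside the $k$-median algorithm, and (b) can one argument serve both versions? The answer to both is yes.

**Our Results:** We prove the main theorem of [11] (Theorems 3.8 and 4.7 there) in the following form.

**THEOREM 1.1.** *For independent nodes in a finite metric space, each possibly absent, probabilistic $k$-center has deterministic polynomial time approximation algorithms that use exactly $k$ centers. The ratio is $28$ for the unassigned version and $32$ for the assigned version.*

For comparison, the bounds in [11] give $45(1+2\epsilon)$: their cost is at most $15(1+2\epsilon)$ times a threshold that is at most three times the optimum.

We first move all probability mass onto pivots that are more than $2T$ apart. A center is then within distance $T$ of at most one pivot and can be moved onto it, so short distances disappear without truncating the metric. The danger is that the merging carries mass from places where the optimum pays nothing to places where it pays. A symmetry shows that, with random pivots, the expected net flow between any two points is zero.

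Section 2 defines the problems, and Section 3 settles the unassigned version in four short lemmas. Section 4 shows that the same centers solve the assigned version. No relaxed triangle inequality, LP relaxation or duality is used. The only clustering subroutine is a standard metric $k$-median algorithm, and Section 5 recalls one with its proof to keep the paper self-contained. We do not treat the separate extension in [11] to observable distributions.

**Previous Results.** The closest argument is that of Chakrabarty and Swamy [6, Theorem 2.5] for minimizing the sum of the $\ell$ largest distances (see also [5]). Combined with the probabilistic bounds of [11], it gives the shortest earlier route we know to the unassigned result. They solve an LP with thresholded costs, consolidate clients according to their LP costs in the manner of [7], and build a fractional $k$-median solution. They then need a $k$-median algorithm whose guarantee holds relative to the LP. The geometric step in our Lemma 3.4, moving centers onto separated representatives, is the integral form of theirs. Our new ingredient is Lemma 3.1. It allows a direct comparison with the integral optimum, which removes both LPs and the condition on the subroutine.

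For the assigned version with nodes that are always present, Alipour and Jafari [3] and Alipour [2] gave simple algorithms with better constants than ours. These cover neither the unassigned version nor absent nodes. Section 4 uses the expected distance rule of Wang and Zhang [17], and adapts the triangle inequalities of [3] to absent nodes. For fixed $k$ in Euclidean space, approximation schemes are known [10, 13].

Our merging procedure is a weighted form of the pivot algorithm of Ailon, Charikar and Newman [1]. Random transfers of weight that preserve expectations also underlie pivotal sampling [9]. Our derandomization uses support reduction, as in Koller and Megiddo [16]. Lemma 3.5 is a variant of the bound of Kleinberg, Rabani and Tardos [15] used in [11].

## 2. PROBLEM STATEMENTS

Let $(\mathcal P,d)$ be a metric space with $m$ *points*, and let $1\le k\le m$. Each *node* $i$ of a finite set $V$ is realized independently as $\sigma(i)\in\mathcal P\cup\{\bot\}$, where $\bot$ means that the node is absent. All distances and probabilities are given as rational numbers. Nodes that are never present are ignored.

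Write $d(u,S)=\min_{s\in S}d(u,s)$, and put $d(\bot,\cdot)=0$ so that absent nodes cost nothing.

**Unassigned Version:** Choose $S\subseteq\mathcal P$ with $|S|=k$ to minimize
$$\mathrm{Un}(S)=\mathbf E\Big[\max_{i\in V} d(\sigma(i),S)\Big].$$

**Assigned Version:** Choose such an $S$ together with a map $\pi:V\to S$, fixed before the realization, to minimize
$$\mathrm{Asg}(S,\pi)=\mathbf E\Big[\max_{i\in V} d(\sigma(i),\pi(i))\Big].$$

Denote the optimal values by $OPT$ and $OPT_{\rm asg}$. Since $\mathrm{Un}(S)\le \mathrm{Asg}(S,\pi)$, we have $OPT\le OPT_{\rm asg}$.

## 3. UNASSIGNED VERSION

We define the merging procedure and the $k$-median instances it produces, and then relate these instances to $OPT$. The algorithm appears in Figure 1.

### 3.1 Merged Weights

**DEFINITION 1.** *The weight of a point $u$ is $w(u)=\sum_{i}\Pr[\sigma(i)=u]$. Let $W$ be the set of points of positive weight.*

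**DEFINITION 2.** *For $T\ge0$, a $T$-merge is any map $\varphi:W\to W$ that the following procedure can produce. Start with $U=W$ and $\varphi$ the identity. While $U\neq\emptyset$:*

1. *Choose a pivot $v\in U$.*
2. *For each $u\in U$ with $d(u,v)\le 2T$, including $v$, set $\varphi(u)=v$ and delete $u$ from $U$.*

*At any stage, the merged weights are $w_\varphi(v)=\sum_{u:\varphi(u)=v}w(u)$.*

A $T$-merge moves each point by at most $2T$. It puts all the weight on the pivots, and these are pairwise more than $2T$ apart.

**LEMMA 3.1.** *Given $T\ge 0$, one can compute in deterministic polynomial time a list $\Phi_T$ of at most $m+1$ $T$-merges such that $w$ is a convex combination of the vectors $w_\varphi$, $\varphi\in\Phi_T$.*

**PROOF.** In a state $(U,\varphi)$ with $U\ne\emptyset$, the points of $U$ still carry their original weights. Choose the next pivot $v\in U$ with probability $w(v)/w(U)$. For distinct $u,v\in U$ with $d(u,v)\le2T$, the expected weight that this step moves from $u$ to $v$ is
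$$\frac{w(u)\,w(v)}{w(U)}.$$
This equals the expected weight moved from $v$ to $u$, and no other weight moves. Hence the weight vector of a state is a convex combination of the weight vectors of its at most $m$ successors.

Now maintain a list of states with $w$ in the convex hull of their weight vectors, beginning with the initial state alone. In each round, replace every unfinished state by all its successors, which keeps $w$ in the hull. Then prune the list to at most $m+1$ states by Carathéodory's theorem. That is, keep the support of a basic feasible solution of
$$\sum\lambda_\varphi w_\varphi=w,\qquad \sum\lambda_\varphi=1,\qquad\lambda\ge0 .$$
This takes polynomial time, since there are at most $m(m+1)$ variables and the entries of each $w_\varphi$ are sums of input probabilities. Every round shrinks each nonempty $U$, so after $m$ rounds all states are finished. □

### 3.2 Ordinary $k$-Medians

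**DEFINITION 3.** *For weights $x:\mathcal P\to\mathbb Q_{\ge0}$, let*
$$\mathcal C(x,S)=\sum_u x(u)\,d(u,S),\qquad \mathcal C^*(x)=\min_{|S|=k}\mathcal C(x,S).$$

Adding centers never raises the cost, so $\mathcal C^*(x)\le \mathcal C(x,S)$ also when $1\le|S|<k$. We use the following classical fact, whose proof is recalled in Section 5.

**THEOREM 3.2 ([4]).** *A deterministic polynomial time algorithm finds $S\subseteq\mathcal P$ with $|S|=k$ and $\mathcal C(x,S)\le\alpha\,\mathcal C^*(x)$, where $\alpha=6$.*

### 3.3 Bounds on OPT using Merged Weights

We begin with the upper bound.

**LEMMA 3.3.** *For every $T$-merge $\varphi$ and every set of centers $S$, we have $\mathrm{Un}(S)\le 2T+\mathcal C(w_\varphi,S)$.*

**PROOF.** Since $\varphi$ moves points by at most $2T$,
$$\max_i d(\sigma(i),S)\le 2T+\sum_{i:\,\sigma(i)\neq\bot}d(\varphi(\sigma(i)),S).$$
The sum has expectation $\sum_{u\in W} w(u)\,d(\varphi(u),S)=\mathcal C(w_\varphi,S)$. □

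For the other direction, fix an optimal solution $O$ of the unassigned version. Let $g_T(u)=d(u,O)$ if $d(u,O)>T$, and $g_T(u)=0$ otherwise. This function is used only in the analysis.

**LEMMA 3.4.** *For every $T\ge0$, some $\varphi\in\Phi_T$ satisfies $\mathcal C^*(w_\varphi)\le2\sum_u w(u)g_T(u)$.*

**PROOF.** By Lemma 3.1 and averaging, some $\varphi\in\Phi_T$ satisfies
$$\sum_v w_\varphi(v)g_T(v)\le\sum_u w(u)g_T(u).$$
Each center of $O$ has at most one pivot of $\varphi$ within distance $T$. If it has one, move it onto that pivot. Call the resulting set $O'$, so that $|O'|\le k$.

A pivot $v$ with $d(v,O)\le T$ belongs to $O'$. Any other pivot has $d(v,O')\le d(v,O)+T\le 2d(v,O)$. Thus $d(v,O')\le 2g_T(v)$ for every pivot $v$. Multiply by $w_\varphi(v)$ and sum. □

**LEMMA 3.5.** *Some $T\in\{d(u,v):u,v\in\mathcal P\}$ satisfies $T\le 2\,OPT$ and $\sum_u w(u)g_T(u)\le 2\,OPT$.*

**PROOF.** Let $M=\max_i d(\sigma(i),O)$, so that $\mathbf E[M]=OPT$. Let $T$ be the least value of $M$ with $\Pr[M\le T]\ge\frac12$. This is a distance in $\mathcal P$, possibly $0$. By minimality $\Pr[M\ge T]>\frac12$, so $T\le2\,OPT$.

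Let $\mathcal E_i$ be the event that $d(\sigma(j),O)\le T$ for all $j\ne i$. It is independent of $\sigma(i)$, and $\Pr[\mathcal E_i]\ge\Pr[M\le T]\ge\frac12$. In any realization, at most one of the terms $g_T(\sigma(i))\mathbf 1_{\mathcal E_i}$ is nonzero, and that term equals $M$. Therefore
$$OPT\ \ge\ \sum_i\mathbf E[g_T(\sigma(i))]\,\Pr[\mathcal E_i]\ \ge\ \frac12\sum_u w(u)g_T(u).\qquad\square$$

### 3.4 Probabilistic $k$-center Algorithm

> 1. For each $T\in\{d(u,v):u,v\in\mathcal P\}$ and each $\varphi\in\Phi_T$, run the $k$-median algorithm with weights $w_\varphi$ to get a set $S_{T,\varphi}$.
> 2. Output the set $S_{T,\varphi}$ for which $2T+\mathcal C(w_\varphi,S_{T,\varphi})$ is smallest.

**Figure 1: The algorithm for the unassigned version.**

**THEOREM 3.6.** *The algorithm in Figure 1 runs in deterministic polynomial time and returns a set $S$ of $k$ centers with $\mathrm{Un}(S)\le(4\alpha+4)\,OPT$.*

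**PROOF.** The algorithm builds at most $m^2$ lists and makes $O(m^3)$ calls to the subroutine. Take $T$ from Lemma 3.5, and then $\varphi$ from Lemma 3.4. By Lemma 3.3 and the choice in Step 2,
$$\mathrm{Un}(S)\le 2T+\alpha\,\mathcal C^*(w_\varphi)\le 2T+2\alpha\sum_u w(u)g_T(u)\le(4+4\alpha)\,OPT.\qquad\square$$

The lists serve only to make the algorithm deterministic. A single run with random pivots has $\mathbf E[w_\varphi]=w$, so one run for each $T$ gives the same ratio in expectation.

## 4. ASSIGNED VERSION

We keep the centers found in Section 3 and only need to choose the assignment.

### 4.1 Expected Distance Assignment

**DEFINITION 4.** *Let $Y_i$ be distributed as $\sigma(i)$ conditioned on $\sigma(i)\neq\bot$. Given $S$, let $\pi_S(i)$ be a center $s\in S$ minimizing $\mathbf E[d(Y_i,s)]$.*

**LEMMA 4.1.** *For every set of centers $S$, we have $\mathrm{Asg}(S,\pi_S)\le \mathrm{Un}(S)+4\,OPT_{\rm asg}$.*

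**PROOF.** Let $o_i$ be the center of node $i$ in an optimal assigned solution. Put $a_i=\mathbf E[d(Y_i,o_i)]$ and $b_i=\mathbf E[d(Y_i,S)]$, and let $s\in S$ be closest to $o_i$. Averaging $d(o_i,S)\le d(o_i,Y_i)+d(Y_i,S)$ gives $d(o_i,s)\le a_i+b_i$. Hence
$$\begin{aligned}d(o_i,\pi_S(i))&\le a_i+\mathbf E[d(Y_i,\pi_S(i))]\le a_i+\mathbf E[d(Y_i,s)]\\&\le 2a_i+d(o_i,s)\le 3a_i+b_i .\end{aligned}$$

Let $A=\max_j d(\sigma(j),o_j)$ and $B=\max_j d(\sigma(j),S)$, and let $R$ be the random set of nodes that are present. By independence, conditioned on $R$, the location of each $i\in R$ is distributed as $Y_i$. So $3a_i+b_i\le\mathbf E[3A+B\mid R]$ for every $i\in R$. The triangle inequality through $o_i$ now gives
$$\max_i d(\sigma(i),\pi_S(i))\le A+\mathbf E[3A+B\mid R].$$
Take expectations, using $\mathbf E[A]=OPT_{\rm asg}$ and $\mathbf E[B]=\mathrm{Un}(S)$. □

### 4.2 Probabilistic $k$-center Algorithm

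> 1. Compute $S$ as in Figure 1.
> 2. Output $S$ and $\pi_S$.

**Figure 2: The algorithm for the assigned version.**

**THEOREM 4.2.** *The algorithm in Figure 2 is a deterministic polynomial time $(4\alpha+8)$-approximation for the assigned version.*

**PROOF.** The map $\pi_S$ is computed directly from the input distributions. The ratio follows from Lemma 4.1, Theorem 3.6 and $OPT\le OPT_{\rm asg}$. □

With $\alpha=6$, Theorems 3.6 and 4.2 give Theorem 1.1.

## 5. LOCAL SEARCH ALGORITHM

For completeness we prove Theorem 3.2. Nothing in this section is new: the algorithm is due to Arya et al. [4], and the analysis follows Gupta and Tangwongsan [12]. Any other constant factor algorithm for weighted metric $k$-medians could replace it.

Write $\mathcal C(S)=\mathcal C(x,S)$. Start with any $k$ centers. While exchanging one center for a non-center brings the cost strictly below $(1-\frac1{6k})\,\mathcal C(S)$, make that exchange. All positive costs lie between $2^{-L}$ and $2^{L}$ for some $L$ polynomial in the input size, so there are $O(kL)$ exchanges.

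Let $S$ be the final set and $Q$ an optimal set. For each point $u$, fix nearest points $s(u)\in S$ and $q(u)\in Q$. For $q\in Q$, say that $s(q)$ *captures* $q$.

We give each $q\in Q$ a partner $r(q)\in S$ that captures no other member of $Q$, using each center at most twice. A center that captures exactly one $q$ becomes its partner. Suppose $t$ members of $Q$, and hence $t$ members of $S$, remain. Each remaining center captures either none or at least two of the remaining members of $Q$. So at least $t/2$ of them capture none, and these suffice as partners.

Consider $S_q=(S\setminus\{r(q)\})\cup\{q\}$. When $S$ is replaced by $S_q$, the distance of a point $u$ to the centers changes as follows.

- If $q(u)=q$, the change is at most $d(u,Q)-d(u,S)$.
- If $q(u)\ne q$ and $s(u)=r(q)$, the center $s(q(u))$ is still present. Its distance from $u$ is at most $d(u,Q)+d(q(u),S)\le 2d(u,Q)+d(u,S)$, so the change is at most $2d(u,Q)$.
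- Otherwise $s(u)$ is still present, and the change is at most $0$.

As $q$ ranges over $Q$, each $u$ falls in the first case once and in the second at most twice. Therefore
$$\sum_{q\in Q}\big(\mathcal C(S_q)-\mathcal C(S)\big)\le5\,\mathcal C(Q)-\mathcal C(S).$$
Each of the $k$ terms on the left is at least $-\mathcal C(S)/(6k)$. This follows from the stopping rule if $q\notin S$, and from $S_q\subseteq S$ otherwise. Thus $\frac56\,\mathcal C(S)\le5\,\mathcal C(Q)$, that is, $\mathcal C(S)\le 6\,\mathcal C(Q)$. □

## 6. CONCLUSIONS

Both versions of probabilistic $k$-center reduce to ordinary $k$-medians by changing the weights and keeping the metric. In particular local search suffices, although its analysis does not carry over to truncated lengths, as noted in [11].

Some form of $k$-median approximation is implicit in any proof of the theorem. Given weights $x$ with total $1$, place a node at each point $u$, present with probability $\delta x(u)$. Then $\mathrm{Un}(S)/\delta$ lies between $(1-\delta)\,\mathcal C(x,S)$ and $\mathcal C(x,S)$ (compare [10, Lemma 2.3]). The best ratios achievable for the two problems are therefore within a constant factor of each other.

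We have not optimized the constants or the number of subroutine calls. It would be interesting to know how far the factor $4$ in front of $\alpha$ can be lowered, and whether merging at several scales gives a similar reduction for ordered $k$-median.
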